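\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Saddle-EM: Optimal Private Convex Programming\\ with One Exponential Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiplicative Weights Exponential Mechanism (MWEM) solves a private system of $m$ constraints by privately naming one violated constraint per iteration. Recent work accelerates these iterations but inherits their error, which scales as the square root of the sensitivity. We show that no constraint has to be named. Given any convex-concave program, we regularize it, optimize out the dual variables and all unreleased primal variables, and run the exponential mechanism once on the $d$ variables that remain. This satisfies concentrated differential privacy with a sharp constant that depends on no dimension. For linear programs with $m$ constraints and semidefinite programs of order $m$ whose right-hand side has sensitivity $\Delta$, the error is $O(\Delta\sqrt{d\log m\log(1/\delta)}/\eps)$, whatever the width and the number of unreleased variables. Over the simplex, with $m\ge d$, the same bound holds when every coefficient is private. A matching lower bound determines the optimal width-independent error up to a constant factor for $m\ge d^2$ and the usual range of $\delta$. For linear programs the mechanism runs in polynomial time. Given inner product indices, it makes a number of index queries that is independent of $m$.
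\end{abstract}

\section{Introduction}
Differential privacy (DP) asks that a published result have nearly the same distribution when one person's record is changed \cite{DMNS}. Often the result is a decision with few parameters that must respect many data-dependent requirements. A model must perform well on every subgroup, a set of capacities must serve every demand, or a synthetic distribution must match every query. One person may influence all of these requirements at once.

The standard tool for such problems is the \textbf{Multiplicative Weights Exponential Mechanism (MWEM)} \cite{HLM}, which Hsu, Roth, Roughgarden and Ullman \cite{HRRU} adapted to linear programs (LPs). It keeps a public candidate solution, privately selects a constraint that the candidate violates, and updates the candidate. Haris, Choi and Laksanawisit \cite{HCL} recently observed that selection is the computational bottleneck. Their Fast-MWEM uses lazy Gumbel sampling and a maximum inner product search (MIPS) index to examine $\sqrt m$ of the $m$ constraints per iteration.

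Selection also limits accuracy. Every selected constraint spends privacy, so the error of both algorithms scales as $\sqrt\Delta$, where $\Delta$ is the sensitivity of the constraints. For averages over $n$ records this is $1/\sqrt n$. The two elementary ways to obtain error linear in $\Delta$ have their own costs. Perturbing all constraints costs $\Delta\sqrt m$, and running the exponential mechanism over the $d$ variables costs $\Delta d$. By comparison, one can privately release $d$ numbers with error about $\Delta\sqrt d$.

We show that \emph{solving} for $d$ numbers costs only a factor $\sqrt{\log m}$ more than releasing $d$ numbers, and that this factor is necessary. Our algorithm has no selection step. It therefore applies equally to semidefinite programs (SDPs), to private constraint matrices, and to programs with any number of auxiliary variables.

\subsection{Our Results and Techniques}
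Our main contribution is \textbf{Saddle-EM}, a mechanism for privately minimizing
\[
F_D(x)=\min_w\max_y L_D(x,w,y),\qquad x\in\R^d,
\]
where $L_D$ is convex in $(x,w)$ and concave in $y$. Only $x$ is released. We call $w$ the \emph{hidden} variables. Suppose that changing one record changes $L_D$ by a function that is $G_U$-Lipschitz in $(x,w)$ and $G_Y$-Lipschitz in $y$, in any norms. Suppose also that the two domains admit $1$-strongly convex regularizers of ranges $\Theta_U$ and $\Theta_Y$. Then Saddle-EM is $(\eps,\delta)$-DP and has expected error at most
\begin{equation}\label{eq:intro}
5\left(G_U\sqrt{\Theta_U}+G_Y\sqrt{\Theta_Y}\right)\frac{\sqrt{d\ln(1/\delta)}}{\eps}
\end{equation}
(Theorem~\ref{thm:main}). The bound does not involve the dimensions of $w$ and $y$, or any Lipschitz or smoothness constant of $L_D$ itself.

\paragraph{Private Linear and Semidefinite Programming.}
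For programs with a private right-hand side, \eqref{eq:intro} becomes $5\Delta\sqrt{d\ln m\ln(1/\delta)}/\eps$. We prove a matching lower bound. For $m\ge d^2$ and $e^{-\Omega(d)}\le\delta\le(\eps/3d)^2$, the optimal width-independent error is
\begin{equation}\label{eq:tight}
\Theta\left(\frac{\Delta}{\eps}\min\left\{d,\ \sqrt{d\,\log m\,\log(1/\delta)}\right\}\right).
\end{equation}
The answer is the same for LPs and SDPs, and it is the same with and without hidden variables. Over the simplex it does not change if all coefficients are private (Corollary~\ref{cor:tight}). Table~\ref{tab} compares the bounds. For width $\rho$ and fixed $\eps,\delta$, Saddle-EM improves on MWEM once $\Delta\lesssim\rho/d$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & LP, private $b$ & LP, private $A,b$ & SDP, private $B$\\
\midrule
Gaussian noise on the input & $\widetilde O(\Delta\sqrt m)$ & $\widetilde O(\Delta\sqrt{md})$ & $O(\Delta m)$\\
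Exponential mechanism \cite{MT,HTP} & $O(\Delta d)$ & $O(\Delta d)$ & $O(\Delta d)$\\
MWEM-type solvers \cite{HRRU,HCL} & $\widetilde O(\sqrt\Delta)$ & $\widetilde O(\sqrt\Delta\,d^{1/4})$ & ---\\
\textbf{Saddle-EM} & $O(\Delta\sqrt{d\log m})$ & $O(\Delta\sqrt{d\log m})$ & $O(\Delta\sqrt{d\log m})$\\
\bottomrule
\end{tabular}
\caption{Constraint violation over the simplex, for $m\ge d$ and fixed $\eps,\delta$. The third row assumes unit width.}
\label{tab}
\end{table}

\paragraph{Private Learning and Query Release.}
Minimizing the largest of $m$ convex empirical risks costs $O(\sqrt{d\log m\log(1/\delta)}/(\eps n))$, even if every record enters every risk. Apart from $\sqrt{\log m}$, this is the optimal rate for a single risk \cite{BST,SU}. The same rate holds for fitting a $d$-dimensional convex family of synthetic distributions to $m$ linear queries.

\paragraph{Our Techniques.}
For an LP, Saddle-EM replaces the maximum violation by its softmax and samples at a temperature far below what a sensitivity argument permits. The privacy analysis has two steps.
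\begin{itemize}
\item \textbf{A three-point inequality.} We compare the regularized objectives of neighboring databases at three collinear points, exchanging the dual best responses between the databases. The resulting inequality survives minimization over hidden variables.
\item \textbf{From three points to privacy.} This inequality is exactly the hypothesis that the Pr\'ekopa--Leindler inequality needs in order to bound the R\'enyi divergence between the output distributions.
\end{itemize}

\subsection{Related Work}
Low-sensitivity LPs were introduced in \cite{HRRU}. Han, Topcu and Pappas \cite{HTP} applied the exponential mechanism to piecewise affine objectives with private offsets. Other work perturbs the input so as to preserve feasibility \cite{MSVV,BBDH}. In the constraint-private model \cite{HRRU,ENNV} an entire row changes arbitrarily. We do not address that model.

The closest result is the regularized exponential mechanism of Gopi, Lee and Liu \cite{GLL}, which sharpened \cite{MASN} and was extended to general norms in \cite{GLLST}. The case of Theorem~\ref{thm:privacy} with no $w$ and no $y$ is theirs, and for that case they prove the stronger notion of Gaussian DP. Their analysis needs neighboring objectives to differ by a function with a small Lipschitz constant. For a maximum of constraints, smoothed or not, that constant grows with the width. Bassily, Guzm\'an and Nandi \cite{BGN} use smoothness to bound R\'enyi divergences for additive noise, where the normalizing constant does not depend on the data.

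For private saddle-point problems, the known bounds on the duality gap with a $1/n$ privacy term grow with the square root of the primal \emph{and} dual dimensions \cite{ZTOH,BGM23,BGM24}. Here that would mean $\sqrt{d+m}$. The nearly dimension-free bounds of \cite{GGP} decay no faster than $1/\sqrt n$. We ask only for a primal solution. The phased output perturbation of \cite{ZTOH} also treats the players separately and uses the stability of regularized saddle points. It is Euclidean, needs a Lipschitz objective, and loses logarithmic factors. Worst-group learning in which each record is drawn from one group is studied in \cite{ZB}.

Our smoothing is Nesterov's \cite{Nes}, and our use of Pr\'ekopa--Leindler follows the concentration arguments of \cite{Mau,BL}. The lower bound is a direct sum of the bound of Steinke and Ullman \cite{SU}, in the spirit of the composition argument of \cite{BUV}. See \cite{LT} for related lower bounds for query release.

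\section{Preliminaries}
Throughout, $0<\eps\le1$, $0<\delta\le1/2$, $m\ge2$ and $\Lambda:=\ln(1/\delta)$. We write $D\sim D'$ for neighboring databases. Algorithms use exact real arithmetic.

\begin{definition}
An algorithm with output distribution $P_D$ is $(\eps,\delta)$-\textbf{DP} if $P_D(E)\le e^\eps P_{D'}(E)+\delta$ for all $D\sim D'$ and all events $E$. It is $\zeta$-\textbf{zCDP} (zero-concentrated DP) if for all $D\sim D'$ and $\lambda>1$,
\[
\mathrm D_\lambda(P_D\|P_{D'}):=\frac1{\lambda-1}\ln\int P_D^{\lambda}P_{D'}^{1-\lambda}\le\lambda\zeta .
\]
\end{definition}

\begin{lemma}[\cite{BS}]\label{lem:zcdp}
$\zeta$-zCDP implies $(\zeta+2\sqrt{\zeta\Lambda},\delta)$-DP. In particular, $\zeta=\eps^2/(9\Lambda)$ gives $(\eps,\delta)$-DP.
\end{lemma}

A function $f$ is $\mu$-\emph{strongly convex} for a seminorm $\|\cdot\|$ if, for all $\theta\in[0,1]$,
\[
f(\theta u_1+(1-\theta)u_2)\le\theta f(u_1)+(1-\theta)f(u_2)-\tfrac\mu2\,\theta(1-\theta)\|u_1-u_2\|^2 .
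\]
It is $\mu$-\emph{strongly concave} if $-f$ is $\mu$-strongly convex.

\begin{theorem}[Pr\'ekopa--Leindler, see \cite{Gar}]\label{thm:pl}
Let $0<\theta<1$ and let $f,g,h\ge0$ be integrable on $\R^d$. If $h(\theta x_1+(1-\theta)x_2)\ge f(x_1)^\theta g(x_2)^{1-\theta}$ for all $x_1,x_2$, then $\int h\ge(\int f)^\theta(\int g)^{1-\theta}$.
\end{theorem}

Densities on a convex set refer to Lebesgue measure on its affine hull. The following utility bound is standard \cite{KV}, and we include its short proof.

\begin{lemma}\label{lem:gibbs}
Let $K$ be a compact convex set of dimension at most $d$, and let $\Phi$ be a bounded convex function on $K$ that attains its minimum. If $\hat x$ has density proportional to $e^{-\kappa\Phi}$, then $\E\Phi(\hat x)-\min\Phi\le d/\kappa$. With probability at least $1-\beta$, $\Phi(\hat x)-\min\Phi\le2(d+\ln(1/\beta))/\kappa$.
\end{lemma}
\begin{proof}
Assume that $\min\Phi=\Phi(0)=0$, and let $0<s<1$. Since $sK\subseteq K$ and $\Phi(sx)\le s\Phi(x)$, we have $\int_Ke^{-\kappa\Phi}\ge s^d\int_Ke^{-s\kappa\Phi}$. Equivalently, $\E e^{(1-s)\kappa\Phi(\hat x)}\le s^{-d}$. Jensen's inequality with $s\to1$ gives the first claim. Markov's inequality with $s=1/2$ gives the second.
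\end{proof}

\section{Method \& Framework}
\subsection{Setting}\label{sec:setting}
Let $U$ and $Y$ be public, nonempty, compact convex sets in finite-dimensional spaces with seminorms $\|\cdot\|_U$ and $\|\cdot\|_Y$. Points of $U$ are pairs $u=(x,w)$. Let $K$ be the projection of $U$ onto the $x$ coordinates, and suppose $1\le\dim K\le d$.

\begin{definition}
A family of functions $L_D:U\times Y\to\R$ has \textbf{sensitivity $(G_U,G_Y)$} if for all $D\sim D'$ the difference $v=L_D-L_{D'}$ satisfies
\[
|v(u,y)-v(u',y')|\le G_U\|u-u'\|_U+G_Y\|y-y'\|_Y .
\]
\end{definition}

We are given such a family, with each $L_D$ continuous, convex in $u$ and concave in $y$. The \emph{error} of an output $\hat x\in K$ is $F_D(\hat x)-\min_KF_D$, where
\[
F_D(x)=\min_{w:\,(x,w)\in U}\ \max_{y\in Y}L_D(x,w,y).
\]
We fix public, continuous, $1$-strongly convex regularizers $r:U\to[0,\Theta_U]$ and $\psi:Y\to[0,\Theta_Y]$, with $\Theta_U,\Theta_Y>0$. We write
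\[
\Gamma:=G_U\sqrt{\Theta_U}+G_Y\sqrt{\Theta_Y}
\]
and assume $\Gamma>0$. If $G_U=0$, then $r$ is not needed and we read $G_U^2/\mu$ as $0$, even for $\mu=0$. The same convention applies to $G_Y$.

\subsection{The classic exponential mechanism}\label{sec:classic}
If $|F_D-F_{D'}|\le\Delta$, then sampling with density proportional to $e^{-\kappa F_D}$ at $\kappa=\eps/(2\Delta)$ is $\eps$-DP \cite{MT}. By Lemma~\ref{lem:gibbs}, its expected error is at most $2\Delta d/\eps$.

Allowing $\delta>0$ does not improve this mechanism. Take $F(x)=\|x-b\|_\infty$ on $\R^d$, where the expected error is exactly $d/\kappa$. Let $c(x)=(\max_jx_j+\min_jx_j)/2$. On each line parallel to $\vec1$, the norm $\|x\|_\infty$ equals $|c(x)|$ plus a constant. So $c(\hat x)$ is Laplace with scale $1/\kappa$ when $b=0$, and it is shifted by $\Delta$ when $b=\Delta\vec1$. Applying DP to the event $c(\hat x)\ge\Delta$ gives $\frac12\le\frac12e^{\eps-\kappa\Delta}+\delta$. For $\delta\le\eps/4$ this forces $\kappa\Delta\le2\eps$, so the error is at least $\Delta d/(2\eps)$. We therefore have to change the score.

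\subsection{The ``Saddle'' Exponential Mechanism}
Algorithm~\ref{alg} regularizes both players. It then \emph{optimizes} over $w$ and $y$ and \emph{samples} only $x$. Lemma~\ref{lem:gibbs} charges only for sampled dimensions, so $w$ and $y$ cost nothing beyond the regularization.

\begin{algorithm}[h]
\caption{Saddle-EM}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} Database $D$, privacy parameter $\zeta>0$.
\State $\tau\gets\sqrt{d/(2\zeta)}$, \quad $\mu\gets\tau G_U/\sqrt{\Theta_U}$, \quad $\nu\gets\tau G_Y/\sqrt{\Theta_Y}$, \quad $\kappa\gets d/(\tau\Gamma)$.
\State Let $H_D(u,y):=L_D(u,y)+\mu\,r(u)-\nu\,\psi(y)$.
\State Let $\Phi_D(x):=\min_{w:\,(x,w)\in U}\max_{y\in Y}H_D(x,w,y)$.
\State \textbf{return} $\hat x\in K$ drawn with density proportional to $\exp(-\kappa\Phi_D(x))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Saddle-EM is $\zeta$-zCDP, and its expected error is at most $\Gamma\sqrt{2d/\zeta}$. With probability at least $1-\beta$, its error is at most $(3+2\ln(1/\beta)/d)\,\Gamma\sqrt{d/(2\zeta)}$.

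In particular, for $\zeta=\eps^2/(9\Lambda)$ it is $(\eps,\delta)$-DP and has expected error at most $5\Gamma\sqrt{d\Lambda}/\eps$.
\end{theorem}

The main ingredient is the following privacy theorem, which we prove in Section~\ref{sec:privacy}.

\begin{theorem}\label{thm:privacy}
Let the continuous functions $H_D:U\times Y\to\R$ have sensitivity $(G_U,G_Y)$. Suppose that each is $\mu$-strongly convex in $u$ and $\nu$-strongly concave in $y$. Let $\Phi_D(x)=\min_w\max_yH_D(x,w,y)$ and $\kappa>0$. Then sampling from the density proportional to $e^{-\kappa\Phi_D}$ on $K$ is $(\kappa S/2)$-zCDP, where
\[
S:=\frac{G_U^2}{\mu}+\frac{G_Y^2}{\nu}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regularizers are public, so $H_D$ has the same sensitivity as $L_D$. Our parameters give $S=\Gamma/\tau$, and hence $\kappa S/2=d/(2\tau^2)=\zeta$. Privacy follows from Theorem~\ref{thm:privacy}.

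For utility, $\Phi_D$ is a partial minimum of a continuous convex function on $U$. It is therefore convex and bounded, and it attains its minimum. Pointwise,
\[
F_D-\nu\Theta_Y\le\Phi_D\le F_D+\mu\Theta_U .
\]
Since $\mu\Theta_U+\nu\Theta_Y=\tau\Gamma$, the error is at most $\tau\Gamma+\Phi_D(\hat x)-\min\Phi_D$. Lemma~\ref{lem:gibbs} with $d/\kappa=\tau\Gamma$ gives both error bounds. The last statement follows from Lemma~\ref{lem:zcdp} and $3\sqrt2<5$.
\end{proof}

\subsection{Privacy analysis}\label{sec:privacy}
Fix $D\sim D'$ and $t>0$, and let $\lambda=1+t$. Write $H,\Phi$ for the functions of $D$ and $H',\Phi'$ for those of $D'$. Let $\Psi(u)=\max_yH(u,y)$ and $\Psi'(u)=\max_yH'(u,y)$. We first prove the three-point inequality for $\Psi$, and then pass to $\Phi$.

\begin{claim}\label{cl:three}
For all $u_1,u_2\in U$ and $\bar u=(u_1+tu_2)/\lambda$,
\[
\lambda\Psi(\bar u)+t\Psi'(u_1)\le\lambda\Psi(u_1)+t\Psi'(u_2)+\frac{\lambda tS}{2}.
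\]
\end{claim}
\begin{proof}
Let $y_1$ maximize $H(\bar u,\cdot)$, let $y_2$ maximize $H'(u_1,\cdot)$, and set $\bar y=(y_1+ty_2)/\lambda$. Write $p=\|u_1-u_2\|_U$ and $q=\|y_1-y_2\|_Y$. Strong convexity of $H(\cdot,y_1)$ gives
\begin{equation}\label{eq:a}
\lambda\Psi(\bar u)=\lambda H(\bar u,y_1)\le H(u_1,y_1)+tH(u_2,y_1)-\frac{\mu t}{2\lambda}p^2 .
\end{equation}
Strong concavity of $H(u_1,\cdot)$ gives
\begin{equation}\label{eq:b}
\lambda\Psi(u_1)\ge\lambda H(u_1,\bar y)\ge H(u_1,y_1)+tH(u_1,y_2)+\frac{\nu t}{2\lambda}q^2 .
\end{equation}
By the choice of $y_2$ and the definition of $\Psi'$,
\begin{equation}\label{eq:c}
t\Psi'(u_1)-t\Psi'(u_2)\le tH'(u_1,y_2)-tH'(u_2,y_1).
\end{equation}
Subtract \eqref{eq:b} from \eqref{eq:a} and add \eqref{eq:c}. The terms $H(u_1,y_1)$ cancel, and the remaining terms pair up into values of $v=H-H'$:
\begin{align*}
\lambda\Psi(\bar u)-\lambda\Psi(u_1)+t\Psi'(u_1)-t\Psi'(u_2)
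&\le t\left(v(u_2,y_1)-v(u_1,y_2)-\frac{\mu p^2+\nu q^2}{2\lambda}\right)\\
&\le t\left(G_Up-\frac{\mu p^2}{2\lambda}+G_Yq-\frac{\nu q^2}{2\lambda}\right)\\
&\le\frac{\lambda t}{2}\left(\frac{G_U^2}{\mu}+\frac{G_Y^2}{\nu}\right).
\end{align*}
The last step maximizes over $p$ and $q$.
\end{proof}

\begin{claim}\label{cl:hidden}
For all $x_1,x_2\in K$ and $\bar x=(x_1+tx_2)/\lambda$,
\[
\lambda\Phi(\bar x)+t\Phi'(x_1)\le\lambda\Phi(x_1)+t\Phi'(x_2)+\frac{\lambda tS}{2}.
\]
\end{claim}
\begin{proof}
Choose $u_1=(x_1,w_1)\in U$ with $\Psi(u_1)=\Phi(x_1)$, and $u_2=(x_2,w_2)\in U$ with $\Psi'(u_2)=\Phi'(x_2)$. The point $\bar u$ lies in $U$ and projects to $\bar x$, so $\Phi(\bar x)\le\Psi(\bar u)$. Likewise $\Phi'(x_1)\le\Psi'(u_1)$. Now apply Claim~\ref{cl:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Define the following functions on $K$, and extend them by zero to its affine hull:
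\[
f=e^{-\kappa(\lambda\Phi-t\Phi')},\qquad g=e^{-\kappa\Phi'},\qquad h=e^{-\kappa\Phi+\kappa tS/2}.
\]
Multiplying Claim~\ref{cl:hidden} by $\kappa/\lambda$ and exponentiating gives $h(\bar x)\ge f(x_1)^{1/\lambda}g(x_2)^{t/\lambda}$. This also holds when $x_1$ or $x_2$ lies outside $K$, since the right side is then zero. Let $Z=\int_Ke^{-\kappa\Phi}$ and $Z'=\int_Ke^{-\kappa\Phi'}$. Theorem~\ref{thm:pl} with $\theta=1/\lambda$ yields
\[
Ze^{\kappa tS/2}\ge\Big(\int f\Big)^{1/\lambda}(Z')^{t/\lambda}.
\]
Therefore
\[
\int P_D^\lambda P_{D'}^{-t}=\frac{(Z')^t}{Z^\lambda}\int f\le e^{\lambda t\kappa S/2},
\]
which says that $\mathrm D_\lambda(P_D\|P_{D'})\le\lambda\kappa S/2$.
\end{proof}

The constant in Theorem~\ref{thm:privacy} is sharp. For $D\in\{0,1\}$ and $x\in\R^2$, consider
\[
H_D(x,y)=\tfrac\mu2x_1^2-DG_Ux_1+y(x_2-DG_Y)-\tfrac\nu2y^2
\]
on large boxes, with $\|x\|_U=|x_1|$ and $\|y\|_Y=|y|$. As the boxes grow, the two output distributions converge to Gaussians whose R\'enyi divergence is exactly $\lambda\kappa S/2$.

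\section{Solving LPs and SDPs Privately, Optimally}
Let $Y$ be the set of $m\times m$ positive semidefinite matrices of trace one, with the trace norm. Then $\max_{y\in Y}\tr(yM)=\lmax(M)$ for every symmetric $M$. We use the entropy regularizer
\[
\psi(y)=\ln m+\tr(y\ln y)\in[0,\ln m].
\]
To see that it is $1$-strongly convex, let $\bar y=\theta y_1+(1-\theta)y_2$. The quantum Pinsker inequality $\mathrm{KL}(y\|y')\ge\frac12\|y-y'\|_{\tr}^2$ \cite{Wat} gives
\begin{align*}
\theta\psi(y_1)+(1-\theta)\psi(y_2)-\psi(\bar y)
&=\theta\,\mathrm{KL}(y_1\|\bar y)+(1-\theta)\,\mathrm{KL}(y_2\|\bar y)\\
&\ge\tfrac12\theta(1-\theta)\|y_1-y_2\|_{\tr}^2 .
\end{align*}
Restricting to diagonal matrices gives the same statement for the simplex with the $\ell_1$ norm. The regularized maximum is the softmax:
\[
\max_{y\in Y}\{\tr(yM)-\nu\psi(y)\}=\nu\ln\tr e^{M/\nu}-\nu\ln m .
\]

As in \cite{HRRU,HCL}, we consider feasibility problems. A target value for a public linear objective can be included in the set $U$. When the program is feasible, the error bounds the largest constraint violation.

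\subsection{Scalar-Private Programs}
\begin{theorem}\label{thm:scalar}
Let $U$ and $d$ be as in Section~\ref{sec:setting}. Let $A$ be a public continuous map from $U$ to symmetric $m\times m$ matrices that is convex in the semidefinite order. Let $B(D)$ be symmetric with $\|B(D)-B(D')\|_{\mathrm{op}}\le\Delta$ for $D\sim D'$, and let
\[
F_D(x)=\min_{w:\,(x,w)\in U}\lmax\big(A(x,w)-B(D)\big).
\]
There is an $(\eps,\delta)$-DP algorithm with expected error at most $5\Delta\sqrt{d\,\Lambda\ln m}/\eps$.
\end{theorem}
\begin{proof}
The function $L_D(u,y)=\tr\big(y(A(u)-B(D))\big)$ is convex in $u$ and linear in $y$. The difference $L_D-L_{D'}$ does not depend on $u$, and it is $\Delta$-Lipschitz in the trace norm. Apply Theorem~\ref{thm:main} with $G_U=0$, $G_Y=\Delta$ and $\Theta_Y=\ln m$.
\end{proof}

Affine maps $A$ give SDPs, and diagonal maps give systems of $m$ convex constraints. For an LP $Ax\le b(D)$ with $\|b(D)-b(D')\|_\infty\le\Delta$, the whole algorithm is one draw from the density proportional to
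\begin{equation}\label{eq:lp}
\left(\sum_{i=1}^me^{(A_ix-b_i)/\nu}\right)^{-d/\ln m},\qquad\text{where }\nu=\Delta\sqrt{\frac{d}{2\zeta\ln m}} .
\end{equation}

Hidden variables capture two-stage problems and extended formulations. For example, $x$ may list $d$ capacities to be published, while $w$ routes the private demands through them. The routing may have any number of variables.

\subsection{Fully Private Programs}
We next let the left-hand sides depend on the data as well.

\begin{theorem}\label{thm:full}
Let $K$ be the probability simplex in $\R^d$, with $d\ge2$. Suppose that each of the symmetric $m\times m$ matrices $A_1(D),\dots,A_d(D),B(D)$ changes by at most $\Delta$ in operator norm between neighbors. For $F_D(x)=\lmax\big(\sum_jx_jA_j(D)-B(D)\big)$ there is an $(\eps,\delta)$-DP algorithm with expected error at most
\[
5\Delta\big(\sqrt{\ln d}+2\sqrt{\ln m}\big)\sqrt{d\Lambda}/\eps .
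\]
\end{theorem}
\begin{proof}
Let $L_D(x,y)=\tr\big(y(\sum_jx_jA_j(D)-B(D))\big)$. The difference between neighbors is $\tr\big(y(\sum_jx_jE_j-E_0)\big)$, where all $\|E_j\|_{\mathrm{op}}\le\Delta$. It is $\Delta$-Lipschitz in $x$ for the $\ell_1$ norm and $2\Delta$-Lipschitz in $y$ for the trace norm. Apply Theorem~\ref{thm:main} with entropy regularizers on both sides.
\end{proof}

The diagonal case is an LP in which one record may move every entry of $A$ and $b$ by $\Delta$. Nonlinear private constraints are handled in the same way.

\begin{corollary}
Let $K\subset\R^d$ be compact and convex with Euclidean diameter $R>0$. Let $\ell_1(\cdot;z),\dots,\ell_m(\cdot;z):K\to[0,1]$ be convex and $G$-Lipschitz for each record $z$. For $F_D(x)=\max_i\frac1n\sum_{z\in D}\ell_i(x;z)$ there is an $(\eps,\delta)$-DP algorithm with expected error at most
\[
5\big(\sqrt2\,GR+\sqrt{\ln m}\big)\frac{\sqrt{d\Lambda}}{\eps n}.
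\]
\end{corollary}
\begin{proof}
Take $L_D(x,y)=\frac1n\sum_{z\in D}\sum_iy_i\ell_i(x;z)$, with $y$ in the simplex. Its sensitivity is $(2G/n,1/n)$. Use $r(x)=\frac12\|x-x_0\|_2^2$ for some $x_0\in K$, so that $\Theta_U=R^2/2$.
\end{proof}

\subsection{Linear Query Release}
\begin{corollary}
Let $Q\in[0,1]^{m\times|\mathcal X|}$ be a set of linear queries, and let $h$ be the normalized histogram of $n$ records. Let $K$ be a public, compact, convex, $d$-dimensional family of distributions on $\mathcal X$. There is an $(\eps,\delta)$-DP algorithm whose output $\hat p\in K$ satisfies
\[
\E\|Q(\hat p-h)\|_\infty\le\min_{p\in K}\|Q(p-h)\|_\infty+\frac{5\sqrt{d\,\Lambda\ln(2m)}}{\eps n}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:scalar} to the $2m$ constraints $\pm Qp\le\pm Qh$, with $\Delta=1/n$.
\end{proof}

For instance, $K$ may consist of the mixtures of $d+1$ public datasets. The bound does not depend on $|\mathcal X|$.

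\subsection{A Matching Lower Bound}
An algorithm for a scalar-private LP receives $b$, and it must be private for all pairs with $\|b-b'\|_\infty\le\Delta$.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds. Let $m\ge2d$, $d\ge C\Lambda$, $\delta\le(\eps/3d)^2$ and $\rho\ge d^2\Delta/\eps$. There is a matrix $A\in\{0,\pm\rho\}^{m\times d}$ for which every $(\eps,\delta)$-DP algorithm satisfies
\[
\E\max_i(A_i\hat x-b_i)\ge c\,\frac\Delta\eps\min\left\{d,\ \sqrt{d\,\Lambda\ln(m/d)}\right\}
\]
on some $b$ such that $Ax\le b$ is feasible over the simplex.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:tight}
Let $m\ge d^2$, $d\ge C\Lambda$ and $\delta\le(\eps/3d)^2$. The optimal worst-case expected error is given by \eqref{eq:tight} for scalar-private LPs over the simplex of unrestricted width, for the programs of Theorem~\ref{thm:scalar}, and for the programs of Theorem~\ref{thm:full}.
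\end{corollary}
\begin{proof}
The first class is contained in the other two, and $\ln(m/d)\ge\frac12\ln m$. So Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, use Saddle-EM or the classic mechanism of Section~\ref{sec:classic}, whichever has the better guarantee. The latter applies because $|F_D-F_{D'}|\le2\Delta$ in all three classes.
\end{proof}

\section{Running Time}
The output distribution of Saddle-EM is log-concave, so standard samplers apply.

\begin{theorem}[Log-concave sampling, see \cite{LV}]\label{thm:lv}
Let $K\subset\R^d$ be a convex body with a membership oracle, lying between known concentric balls of radii $R_0\le R_1$. Let $V$ be a convex function on $K$ with an evaluation oracle and $\sup V-\inf V\le M$. One can sample within total variation distance $\xi$ of the density proportional to $e^{-V}$ using $\mathrm{poly}(d,\log(R_1/R_0),\log(2+M),\log(1/\xi))$ operations and oracle calls.
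\end{theorem}

For an LP, evaluating $\Phi_D$ takes one pass over the constraints. We can avoid these passes if we have exact MIPS indices, the ``perfect indices'' of \cite{HCL}. Write $b_i=\langle q_i,h\rangle$. For query release, the $q_i$ are public queries and $h$ is the histogram, so the indices can be built before the data arrive. For a general right-hand side, take $q_i=b_i$ and $h=1$.

\begin{theorem}\label{thm:time}
Consider an LP over the simplex with a public bound $|A_{ij}|\le\rho$.
\begin{enumerate}
\item The guarantees of Theorems~\ref{thm:scalar} and~\ref{thm:full} can be achieved, up to constant factors in the error, in time $m\cdot\mathrm{poly}(d,\Lambda,\log(2+\rho/\Delta))$.
\item In the scalar-private case, let $J=O\big(d^2\eps^{-2}(d\log(2+\rho d/\Delta)+\Lambda)\big)$. After building $J$ indices of $m$ vectors each, there is an $(\eps,\delta)$-DP algorithm that accesses the constraints through only $\mathrm{poly}(J)$ top-$1$ queries. With probability at least $1-\delta$ over the construction of the indices, its expected error is $O(\Delta\sqrt{d\Lambda\ln m}/\eps)$.
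\end{enumerate}
\end{theorem}

The number of queries does not depend on $m$. The idea is to store Gumbel noise in the indices, so that an average of $J$ noisy maxima approximates the softmax uniformly. The proof is in Appendix~\ref{app:time}.

\section{Conclusion \& Discussion}
We showed that one exponential mechanism, applied to a regularized saddle-point objective, solves a convex program with a privacy cost governed by the square root of the number of released variables. This determines the optimal width-independent error of low-sensitivity LPs and SDPs with many constraints.

Several questions remain. When $m=d^{1+o(1)}$, our upper bound has $\log m$ where the lower bound has $\log(m/d)$. MWEM remains more accurate when the width is much smaller than $\Delta d$. Without an index, our running time is linear in $m$ but has a large polynomial factor in $d$, and we do not know whether the optimal error is attainable in time $\widetilde O(md+\mathrm{poly}(d))$.

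\begin{thebibliography}{99}\small
\bibitem{BGM23} R. Bassily, C. Guzm\'an, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT 2023.
\bibitem{BGM24} R. Bassily, C. Guzm\'an, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: beyond Euclidean geometry. NeurIPS 2024.
\bibitem{BGN} R. Bassily, C. Guzm\'an, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT 2021.
\bibitem{BST} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
\bibitem{BBDH} A. Benvenuti, B. Bialy, M. Dennis, M. Hale. Differentially private linear programming: reduced sub-optimality and guaranteed constraint satisfaction. arXiv:2501.19315, 2025.
\bibitem{BL} S. Bobkov, M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
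\bibitem{BS} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
\bibitem{BUV} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{ENNV} A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838, 2026.
\bibitem{Gar} R. Gardner. The Brunn--Minkowski inequality. Bull. AMS, 2002.
\bibitem{GGP} T. Gonz\'alez, C. Guzm\'an, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912, 2024.
\bibitem{GLL} S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.
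\bibitem{GLLST} S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA 2023.
\bibitem{HTP} S. Han, U. Topcu, G. Pappas. Differentially private convex optimization with piecewise affine objectives. CDC 2014.
\bibitem{HLM} M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.
\bibitem{HCL} T. Haris, S. Choi, M. Laksanawisit. Fast-MWEM: private data release in sublinear time. arXiv:2602.03732, 2026.
\bibitem{HRRU} J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014.
\bibitem{KV} A. Kalai, S. Vempala. Simulated annealing for convex optimization. Math. Oper. Res., 2006.
\bibitem{LV} L. Lov\'asz, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
\bibitem{LT} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC 2025.
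\bibitem{Mau} B. Maurey. Some deviation inequalities. GAFA, 1991.
\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{MASN} K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. NeurIPS 2016.
\bibitem{MSVV} A. Mu\~noz Medina, U. Syed, S. Vassilvitskii, E. Vitercik. Private optimization without constraint violations. AISTATS 2021.
\bibitem{Nes} Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
\bibitem{SU} T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.
\bibitem{Wat} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{ZTOH} L. Zhang, K. Thekumparampil, S. Oh, N. He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. NeurIPS 2022.
\bibitem{ZB} X. Zhou, R. Bassily. Differentially private worst-group risk minimization. ICML 2024.
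\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $X\in\{\pm1\}^{n\times N}$, let $\bar X\in[-1,1]^N$ be the average of the rows. Two such datasets are neighbors if they differ in one row.

\begin{theorem}[{\cite[Theorem 3.1]{SU}}]\label{thm:su}
There are constants $c_0\in(0,1)$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $e^{-c_0n}\le\delta'\le n^{-2}$ and $n\le c_0\sqrt{N\ln(1/\delta')}$. Then no $(1,\delta')$-DP mechanism $\mathcal M$ with outputs in $[-1,1]^N$ satisfies $\E\|\mathcal M(X)-\bar X\|_1\le N/10$ for every $X$.
\end{theorem}

We need a distributional form of this theorem.

\begin{claim}\label{cl:prior}
Under the same conditions, there is a distribution $\pi$ on datasets such that every $(1,\delta')$-DP mechanism $\mathcal M$ with outputs in $[-1,1]^N$ has $\E_{X\sim\pi}\E\|\mathcal M(X)-\bar X\|_1\ge N/10$.
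\end{claim}
\begin{proof}
Associate with each mechanism its vector of expected errors, indexed by the finitely many datasets. Mixtures of $(1,\delta')$-DP mechanisms are $(1,\delta')$-DP, so these vectors form a convex set. By Theorem~\ref{thm:su}, this set is disjoint from the convex set of vectors whose coordinates are all at most $N/10$. The latter set is closed under decreasing coordinates, so a separating hyperplane has a nonnegative normal. Normalizing this normal gives $\pi$.
\end{proof}

\paragraph{Parameters.}
Let $g=\lfloor1/\eps\rfloor\ge1/(2\eps)$, $\delta'=3\delta/\eps$ and $\Lambda'=\ln(1/\delta')$. The hypothesis on $\delta$ gives $\delta\le\delta'\le\min\{\sqrt\delta,1/(3d^2)\}$. Hence $\Lambda/2\le\Lambda'\le\Lambda$ and $\Lambda'\ge1$. Set
\[
k=\left\lfloor\min\left\{\log_2\frac md,\ \frac{d}{C\Lambda}\right\}\right\rfloor\ge1,\qquad N=\left\lfloor\frac d{2k}\right\rfloor,\qquad n=\left\lfloor c_0\sqrt{N\Lambda'}\right\rfloor .
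\]
For $C$ large enough we have $N\ge d/(4k)\ge C\Lambda'/4$. This implies $n\ge\max\{n_0,\Lambda'/c_0\}$ and $n\le N\le d$. So the conditions of Theorem~\ref{thm:su} hold.

\paragraph{The program.}
Label $2kN\le d$ of the variables as $x^+_{s,j}$ and $x^-_{s,j}$, for $s\in[k]$ and $j\in[N]$. Let $T(x)_{s,j}=\rho(x^+_{s,j}-x^-_{s,j})$. Given $k$ datasets $X^1,\dots,X^k\in\{\pm1\}^{n\times N}$, let $z_{s,j}=\gamma\bar X^s_j$, where $\gamma=ng\Delta/2$. The constraints are
\[
\sum_{s=1}^k\sigma_sT(x)_{s,j}\le\sum_{s=1}^k\sigma_sz_{s,j}\qquad\text{for all }j\in[N],\ \sigma\in\{\pm1\}^k .
\]
There are $N2^k\le m$ of them, and we repeat constraints to obtain exactly $m$. The largest violation is
\begin{equation}\label{eq:viol}
\max_j\sum_s|T(x)_{s,j}-z_{s,j}|\ \ge\ \frac1N\sum_s\|T(x)_s-z_s\|_1 .
\end{equation}
The map $T$ sends the simplex onto the $\ell_1$ ball of radius $\rho$. Since $\|z\|_1\le\gamma kN\le d^2\Delta/\eps\le\rho$, the program is feasible.

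\paragraph{The reduction.}
Suppose that an $(\eps,\delta)$-DP algorithm has expected violation at most $\alpha$ on all these instances. Changing one row of one dataset $X^s$ changes each right-hand side by at most $2\gamma/n=g\Delta$. Divide this change into $g$ equal steps. By group privacy, the output $\hat x$ is $(g\eps,\,ge^{g\eps}\delta)$-DP as a function of $X^s$, and hence $(1,\delta')$-DP.

Draw $X^1,\dots,X^k$ independently from $\pi$. For each $s$, treat the other datasets as internal randomness and clip $T(\hat x)_s/\gamma$ to $[-1,1]^N$. This is a $(1,\delta')$-DP estimate of $\bar X^s$, and clipping does not increase its error. Claim~\ref{cl:prior} therefore gives $\E\|T(\hat x)_s-z_s\|_1\ge\gamma N/10$. Summing over $s$ in \eqref{eq:viol}, we obtain
\[
\alpha\ge\frac{k\gamma}{10}=\Omega\left(\frac\Delta\eps\,k\sqrt{N\Lambda}\right)=\Omega\left(\frac\Delta\eps\sqrt{dk\Lambda}\right).
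\]
Since $k\ge\frac12\min\{\log_2(m/d),\,d/(C\Lambda)\}$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}
We prove $(O(\eps),O(\delta))$-DP. The stated guarantees follow by rescaling $\eps$ and $\delta$ by constants. With $\zeta=\eps^2/(9\Lambda)$ and $\Gamma\ge\Delta\sqrt{\ln m}$, we have
\[
\kappa=\sqrt{2\zeta d}/\Gamma\le\eps\sqrt d/\Delta .
\]

\paragraph{Without an index.}
Each evaluation of $\Phi_D$ takes $O(md)$ time. Over the simplex, $\kappa\Phi_D$ varies by at most $2\kappa\rho+\kappa\mu\ln d\le2\rho\sqrt d/\Delta+d$. Apply Theorem~\ref{thm:lv} in the affine hull of the simplex, with $\xi=\min\{\delta,\Delta/\rho\}$. The sampling error adds at most $(1+e^\eps)\xi$ to $\delta$. Since $F_D$ varies by at most $2\rho$, it adds at most $2\Delta$ to the expected error.

\paragraph{With indices.}
Draw independent standard Gumbel variables $g_{ij}$ for $i\in[m]$ and $j\in[J]$. Index $j$ stores the vectors $(A_i,q_i,g_{ij})$. Querying every index with $(x,-h,\nu)$ evaluates the convex function
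\[
\widetilde\Phi_D(x)=\frac1J\sum_{j=1}^J\max_i\left(A_ix-b_i+\nu g_{ij}\right).
\]
The algorithm samples with density proportional to $e^{-\kappa\widetilde\Phi_D}$, using Theorem~\ref{thm:lv} as above. It remains to compare this density with \eqref{eq:lp}.

Fix $D$ and $x$. By max-stability of the Gumbel distribution, the $J$ maxima are independent, and each is distributed as $\Phi_D(x)+\nu\ln m+\nu g$ for a standard Gumbel variable $g$. Let $a=\nu(\ln m+\E g)$. Gumbel variables are subexponential, so Bernstein's inequality gives an absolute constant $c_1>0$ with
\[
\Pr\left[|\widetilde\Phi_D(x)-\Phi_D(x)-a|>\frac{\nu\eps}{2d}\right]\le2\exp(-c_1J\eps^2/d^2).
\]
Take an $\ell_1$-net of the simplex of radius $\Delta/(\rho\sqrt d)$ with at most $(1+2\rho\sqrt d/\Delta)^d$ points. By the choice of $J$, with probability at least $1-\delta$ the deviation is at most $\nu\eps/(2d)$ on the entire net.

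Both functions are $\rho$-Lipschitz in $\ell_1$, and $\kappa\nu=d/\ln m\le2d$. On this event we therefore have, everywhere on the simplex,
\[
\kappa\,|\widetilde\Phi_D-\Phi_D-a|\le\eps+2\kappa\Delta/\sqrt d\le3\eps .
\]
The two normalized densities then agree within a factor $e^{6\eps}$. The error is nonnegative, so its expectation grows by at most this factor.

Finally, fix $D\sim D'$. The event holds for both databases with probability at least $1-2\delta$. Given any Gumbel values for which it does, the two sampling distributions satisfy the DP inequality with parameters $(13\eps,e^{6\eps}\delta)$. The algorithm is therefore $(13\eps,O(\delta))$-DP, even if the Gumbel values are published. \qed

\end{document}
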